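# Necessary and sufficient conditions for universal consistency of regularization operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which regularization methods for ill-posed problems give universally consistent algorithms for supervised regression. By this we mean algorithms that recover the regression function for every bounded kernel and every distribution with square integrable outputs for which the hypothesis space is dense. The filters are assumed to satisfy the usual size and qualification bounds. For monotone filters made of a bounded number of convex or concave pieces, three conditions are necessary and sufficient: the parameter $\lambda_m$ tends to zero, $m\lambda_m$ stays bounded away from zero, and the filter obeys a continuity condition with modulus $\log^{-1/2}$. For arbitrary measurable filters the first two conditions remain necessary, and they are sufficient together with a square Dini condition. In particular, the Landweber method is universally consistent down to $\lambda_m\asymp 1/m$, whereas truncated SVD requires $\lambda_m\gtrsim \log m/m$. The main tool is a sampling inequality in which the usual logarithm of the dimension is replaced by the logarithm of the resolution of the filter.

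## 1. Introduction

Stone's theorem [15] gives sufficient conditions for a local averaging rule to be universally consistent, and shows that they are necessary when the weights are nonnegative. We prove a result of the same kind for the algorithms obtained by applying a regularization operator [7] to the empirical covariance of a kernel.

Caponnetto and Yao [4, Theorem 1] showed that every such algorithm is universally consistent when $\lambda_m\to0$ and $\sqrt m\,\lambda_m\to\infty$. Their proof, like other analyses of general filters [1, 3, 6, 9], compares the empirical covariance with its expectation in operator norm. Matrix concentration [14] allows this comparison down to parameters of order $\log m/m$, and in general it fails below that scale. For regularized least-squares, leave-one-out identities reach the scale $1/m$ [16, 11], but they rely on the special form of the filter.

We show that between these two scales consistency is governed by a property which plays no role in the deterministic theory, the modulus of continuity of the filter. A filter that switches on across a window of relative width $\delta$ around $\lambda\ge 1/m$ can amplify the mean square of the outputs by a factor of order
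$$1+\frac{\log(m\wedge\delta^{-1})}{m\lambda},$$
and by no more. One consequence is that, at $\lambda_m=1/m$, truncated SVD can diverge on a problem for which regularized least-squares converges. For a fixed design, in contrast, the risk of the former is at most four times that of the latter [5].

The lower bound comes from a resonance, which moves the signal into a direction that the sample has missed. It resembles the analog search algorithm of Farhi and Gutmann [8]. The upper bound shows that a filter of limited resolution cannot find directions that are very rarely missed. Its proof is a coding argument which draws on four known ideas: the hybrid argument for search [2], the encoding of a random set through a larger one [13], the perceptron bound [12], and a PAC-Bayesian change of measure [10].

Section 2 states the finite sample bounds (Theorem 1). Section 3 gives the characterization of universal consistency (Theorem 2), the result for arbitrary filters (Theorem 3), and their consequences for the classical methods. Sections 4, 5 and 6 contain the proofs.

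## 2. Stability of regularization operators

Let $\mathbf z=((x_1,y_1),\dots,(x_m,y_m))$, $m\ge2$, be drawn i.i.d. from a probability measure $\rho$ on $X\times\mathbb R$ with $\mathbb E y^2<\infty$. No unlabelled examples are used. By a *kernel* we mean a measurable positive semidefinite kernel $K$ with $K(x,x)\le1$ and separable RKHS $\mathcal H$. We write $|\cdot|$ for the norm of $\mathcal H$ and for Euclidean norms, and $\|\cdot\|_\rho$ for the norm of $\mathcal L^2(X,\rho_X)$. The regression function is $f_\rho$, and $f_{\mathcal H}$ is its projection on the closure of $\mathcal H$.

A *filter* is a measurable function $G:[0,1]\to\mathbb R$, extended by $G(\sigma)=G(1)/\sigma$ for $\sigma>1$. It defines the estimator
$$f_{\mathbf z}=G(T_{\mathbf x})g_{\mathbf z},\qquad T_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},\qquad g_{\mathbf z}=\frac1m\sum_{i=1}^my_iK_{x_i}.\tag{1}$$
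Put $T=\mathbb E T_{\mathbf x}$ and $F(\sigma)=\sigma G(\sigma)$.

We call $G$ *monotone* if $F$ is nondecreasing. We call it *$Q$-regular* if, in addition, finitely many points cut $[0,1]$ into at most $Q$ open intervals on each of which $F$ is convex or concave. Jumps are allowed at the cut points.

The counterpart of the constant in Stone's first condition is
$$\mathcal S_m(G)=\sup_{X,K,\rho}\ \frac{\mathbb E\|f_{\mathbf z}\|_\rho^2}{\mathbb E y^2}.$$
We compare it with two explicit measures of the oscillation of the filter,
$$\Omega_m(G)=\sup_{0<\sigma_0<\sigma\le1}\frac{(F(\sigma)-F(\sigma_0))^2}{m\sigma}\,\log\Big(m\wedge\frac{\sigma}{\sigma-\sigma_0}\Big),\tag{2}$$
$$D_m(G,\sigma)=\frac\sigma m\int_{m^{-2}}^1\big(G(\sigma+h/m)-G(\sigma)\big)^2\,\frac{dh}h,\qquad \sigma\in[0,1].\tag{3}$$

**Theorem 1.** *Let $\alpha\ge1$ and assume*
$$|G(\sigma)|\le\frac{\alpha}{\sigma+1/m},\qquad\sigma\in[0,1].\tag{4}$$
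*There is a constant $c$, depending only on $\alpha$, such that*

*i) $\mathcal S_m(G)\le c\,(1+\sup_\sigma D_m(G,\sigma))$;*

*ii) if $G$ is $Q$-regular, then $\mathcal S_m(G)\le c\,Q\,(1+\Omega_m(G))$;*

*iii) if $G$ is monotone, then $\Omega_m(G)\le c\,(1+\mathcal S_m(G))$.*

Thus $1+\mathcal S_m$ and $1+\Omega_m$ have the same order for $Q$-regular filters. For general monotone filters, i) and inequality (17) below show that they agree up to a factor of order $\log\log(8m)$. We do not determine the exact order in that generality.

## 3. Universal consistency

A *regularization method with parameters* $\lambda_m\in(0,1]$ is a sequence of filters $G_m$ such that, for constants $A,B$ and $r\in(0,\frac12]$ independent of $m$,
$$|G_m(\sigma)|\le\frac A{\sigma+\lambda_m}\quad(0\le\sigma\le1),\qquad|1-F_m(\sigma)|\le B\Big(\frac{\lambda_m}\sigma\Big)^r\quad(0<\sigma\le1).\tag{5}$$
These are the assumptions on the filters in [4, Theorem 1].

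We say that the method is *universally consistent* if $\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\to0$ for every kernel and every $\rho$ with $\mathbb Ey^2<\infty$ and $f_{\mathcal H}=f_\rho$. We say that it is *weakly universally consistent* if $\|f_{\mathbf z}-f_\rho\|_\rho\to0$ in probability whenever $|y|\le1$ and $\mathcal H$ is dense in $\mathcal L^2(X,\rho_X)$. Both notions range over all kernels, and a particular kernel may tolerate smaller parameters.

**Theorem 2.** *For a regularization method whose filters are $Q$-regular, with $Q$ independent of $m$, the following are equivalent.*

*i) The method is universally consistent.*

*ii) The method is weakly universally consistent.*

*iii) The parameters and the filters satisfy*
$$\lim_{m\to\infty}\lambda_m=0,\qquad\liminf_{m\to\infty}m\lambda_m>0,\tag{6}$$
$$\sup_m\Omega_m(G_m)<\infty.\tag{7}$$

*The implication from ii) to iii) needs only monotone filters.*

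The next theorem makes no assumption on the shape of the filters.

**Theorem 3.** *Every weakly universally consistent regularization method satisfies (6). Conversely, a regularization method satisfying (6) and $\sup_{m,\sigma}D_m(G_m,\sigma)<\infty$ is universally consistent. If moreover*
$$\lim_{\epsilon\to0}\ \sup_m\ \sup_{\sigma\le\epsilon/m}D_m(G_m,\sigma)=0,\tag{8}$$
*then $\mathbb E\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\to0$ for every kernel and every $\rho$ with $\mathbb Ey^2<\infty$, whether or not $f_{\mathcal H}=f_\rho$.*

The first corollary gives the sharp form of [4, Theorem 1] in the supervised case.

**Corollary 1.** *All regularization methods with parameters $\lambda_m$ are universally consistent if and only if*
$$\lim_{m\to\infty}\lambda_m=0,\qquad\liminf_{m\to\infty}\frac{m\lambda_m}{\log m}>0.$$
*The same conditions are necessary and sufficient for truncated SVD alone. Under them, $\mathbb E\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\to0$ also when $f_{\mathcal H}\ne f_\rho$.*

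*Proof.* By (5), $D_m(G_m,\sigma)\le c\,\sigma\log m/(m(\sigma+\lambda_m)^2)$. Under the stated conditions this is bounded and satisfies (8), so Theorem 3 applies. Truncated SVD has $F_m=\mathbf 1_{[\lambda_m,1]}$. It is $2$-regular with $\Omega_m=\log m/(m\lambda_m)$, so necessity follows from Theorem 2. □

**Corollary 2.** *Each method in the table is universally consistent if and only if the condition next to it holds.*

| Method | Condition |
|---|---|
| Regularized least-squares | $\lambda_m\to0$ and $1/\lambda_m=O(m)$ |
| Landweber, $t_m$ unit steps | $t_m\to\infty$ and $t_m=O(m)$ |
| $\nu$-method, $t_m$ steps, $\nu>0$ fixed | $t_m\to\infty$ and $t_m=O(\sqrt m)$ |
| $F_m(\sigma)=\sigma^{q_m}/(\sigma^{q_m}+\lambda_m^{q_m})$, $q_m\ge1$ | $\lambda_m\to0$ and $\log(m\wedge2q_m)=O(m\lambda_m)$ |

*Proof.* Take $\lambda_m=1/t_m$ in the second row and $\lambda_m=1/t_m^2$ in the third. The first three methods satisfy (5), see [7, Chapters 5 and 6]. They also satisfy $|F_m'|\le c/\lambda_m$ and $|F_m''|\le c/\lambda_m^2$. For the $\nu$-method this is Markov's inequality for bounded polynomials of degree $t_m$.

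Hence $|G_m'(\sigma)|\le c/(\lambda_m(\sigma+\lambda_m))$ and
$$D_m(G_m,\sigma)\le c\,\big[(m\lambda_m)^{-3}\wedge m\sigma(m\lambda_m)^{-4}\big],$$
and Theorem 3 gives the first three rows.

The filters in the last row are $2$-regular and satisfy (5) with $A=2$, $B=1$. We have $F_m(\sigma)^2/\sigma\le1/\lambda_m$ and
$$F_m(\sigma)-F_m(\sigma_0)\le F_m(\sigma)\big(1\wedge q_m(\sigma-\sigma_0)/\sigma\big).$$
Thus $\Omega_m\le c\log(m\wedge2q_m)/(m\lambda_m)$. The pair $\sigma=\lambda_m$, $\sigma_0=\lambda_m(1-\frac1{2q_m})$ gives a lower bound of the same order, and Theorem 2 applies. □

## 4. Proof of the upper bounds in Theorem 1

**4.1.** We begin with a sampling inequality. Let $\phi_1,\dots,\phi_N$ be vectors of norm at most one in a real Hilbert space. Write
$$u(i)=\langle\phi_i,u\rangle,\qquad\|u\|_N^2=\sum_{i=1}^Nu(i)^2,\qquad\Gamma=\sum_{i=1}^N\phi_i\otimes\phi_i .$$

For a vector $f$ depending arbitrarily on a random subset $S$, the case $J=0$ below bounds $\|f\|_N^2$ through $\sum_{i\in S}f(i)^2$ and $|f|^2\log N$, as matrix concentration would. The factor $\log N$ improves when $f$ has approximations dominated by maps satisfying (9). That condition says that deleting indices changes the map little, unless the map was large on those indices.

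**Proposition 1.** *There are absolute constants $\pi_0\in(0,\frac12)$ and $c$ with the following property. Let $1\le N-m\le\pi_0m$, and let $S$ be uniform among the subsets of $\{1,\dots,N\}$ of size $m$. Let $Y\ge0$, $\Lambda_0\ge16$, $\Lambda_j=\Lambda_0^{2^j}$ and $\Lambda_J>N$. Let $h_0,\dots,h_J$ be vectors depending on $S$, put $f=h_J$ and $h_{-1}=0$, and assume $|f|^2\le\Lambda_0Y$.*

*Suppose that for each $0\le j\le J$ there is a map $v^j$, from the subsets of $\{1,\dots,N\}$ to $\mathbb R_+^N$, such that for all $S$ of size $m$ and all $R\supset S$,*
$$|v^j(R)-v^j(S)|^2\le\Lambda_j\sum_{i\in R\setminus S}v_i^j(R)^2,\tag{9}$$
$$|h_j(i)|\le v_i^j(S)\ \text{ for all }i,\qquad|v^j(S)|^2\le\Lambda_jY.\tag{10}$$
*Then*
$$\mathbb E\|f\|_N^2\le c\ \mathbb E\Big[Y+\sum_{i\in S}f(i)^2+\sum_{j=0}^J|f-h_{j-1}|^2\log\Lambda_j\Big].$$

*Proof.* Put $u_j=f-h_{j-1}$ and $\theta_j=\Lambda_j^{-4}$. A *level* is an integer power of $2$. For a level $t\le\sqrt{\Lambda_0Y}$ define
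$$U=\{i\notin S:|f(i)|\ge t\},\qquad S'=S\cup U,\qquad n_*=\#\{i:|f(i)|\ge t/8\}.$$
Sets of size $m+|U|$ are much fewer than sets of size $m$. We show that $U$ can nevertheless be guessed from $S'$ with reasonable probability, which forces $U$ to be small. Until $\pi_0$ is chosen at the end, $c$ denotes absolute constants independent of $\pi_0$.

*Step 1: Noisy descriptions of the vectors $u_j$.* Let
$$\Gamma_j=\mathrm{Id}+\Lambda_j^{-2}\Gamma,\qquad|u|_j^2=\langle u,\Gamma_ju\rangle,\qquad\chi_k=\Gamma_j^{-1}\phi_k.$$
Then $|\chi_k|_j\le1$ and $\langle\chi_k,\Gamma_ju\rangle=u(k)$. Moreover $\sum_k\chi_k(i)^2\le\Lambda_j^2$ for every $i$.

Fix a level $\tau_{\max}$ larger than $\sqrt{\Lambda_0Y}$ and than all possible values of the $|u_j|$. Start from $\bar u=0$ and go down through the levels $\tau\le\tau_{\max}$. At level $\tau$, as long as some $k$ has $|(u_j-\bar u)(k)|\ge\tau$, add $\pm\tau\chi_k$ to $\bar u$, with the sign of that difference.

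Each addition decreases $|u_j-\bar u|_j^2$ by at least $\tau^2$. So the numbers $M_{j,\tau}$ of additions, which do not depend on $t$, satisfy
$$\sum_\tau\tau^2M_{j,\tau}\le|u_j|_j^2.\tag{11}$$

Now fix $t$. Consider arrays $\omega=(\omega^\pm_{j,\tau,k})$ of nonnegative integers, with $t/16\le\tau\le\tau_{\max}$, and put
$$\hat u_j[\omega]=\sum_{\tau,k}\tau\,(\omega^+_{j,\tau,k}-\omega^-_{j,\tau,k})\,\chi_k .$$
Let $\omega_S$ be the array which counts the additions just made. Then $|\hat u_j[\omega_S](i)-u_j(i)|<t/16$ for all $i$.

Let $\omega'$ be independent of $S$, with independent geometric entries. An entry with indices $j,\tau$ equals $n\ge0$ with probability $(1-\eta_{j,\tau})\eta_{j,\tau}^n$, where
$$\eta_{j,\tau}=\Lambda_j^{-7}\Big(\frac t{16\tau}\Big)^3 .$$
The variable $\hat u_j[\omega'](i)$ is centered, and its variance is at most $8\Lambda_j^2\sum_\tau\tau^2\eta_{j,\tau}\le16\Lambda_j^{-5}(t/16)^2$. By Chebyshev's inequality, for all $S,i,j$,
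$$\mathbb P_{\omega'}\big[\,|\hat u_j[\omega_S+\omega'](i)-u_j(i)|\ge t/8\,\big]\le\theta_j.\tag{12}$$
For every fixed $S$ and every array $\omega$ we also have
$$\mathbb P[\omega'=\omega_S+\omega]=e^{-\kappa_t}\,\mathbb P[\omega'=\omega],\qquad\kappa_t=\sum_j\sum_{\tau\ge t/16}M_{j,\tau}\log\frac1{\eta_{j,\tau}}.\tag{13}$$

*Step 2: A search for $U$.* The search knows $S'$ and may ask, once for each index, whether it belongs to $U$. At any moment let $R$ be $S'$ minus the elements of $U$ found so far.

There are stages $j=0,\dots,J$. Put $\beta_j=t/(6\Lambda_j)$. Stage $j$ runs in continuous time and lasts $\beta_j^{-2}$. Each index $i$ not yet asked starts the stage with charge zero. It gains charge at rate $v_i^j(R)^2$ when $v_i^j(R)\ge\beta_j$, and at rate zero otherwise. It is asked when its charge reaches one, with ties resolved in a fixed order.

While an index is unasked, the integral of $v_i^j(R)^2$ over the stage is at most $2$. Indeed, the times above the threshold contribute at most one, and so do the times below it. Since $R\setminus S$ consists of the unasked elements of $U$, (9) gives
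$$\int\sum_{i\in R\setminus S}v_i^j(R)^2\le2|U|,\qquad\int|v^j(R)-v^j(S)|^2\le2\Lambda_j|U|,\tag{14}$$
where the integrals are over stage $j$. We draw two conclusions.

(a) *At most $|U|/\Lambda_j$ elements of $U$ with $v_i^j(S)\ge t/2$ remain unasked after stage $j$.* Each of them has $\int v_i^j(S)^2\ge9\Lambda_j^2$. By (14), the sum of these integrals is at most $4|U|+4\Lambda_j|U|$.

(b) *The number of indices asked in stage $j$ is at most*
$$n_j=\#\{i:v_i^j(S)\ge\beta_j/2\}+8\Lambda_j|U|.$$
If $v_i^j(S)<\beta_j/2$, the rate of $i$ is at most $4(v_i^j(R)-v_i^j(S))^2$. So by (14) at most $8\Lambda_j|U|$ such indices reach charge one.

By (10), every $i\in U$ has $v_i^J(S)\ge t$. Since $\Lambda_J>N$, (a) shows that the search finds all of $U$.

*Step 3: Guessing the answers.* Given an array $\omega$, say that $i$ *fails test $l$* if $|\hat u_l[\omega](i)|<3t/8$. Run the search with random answers, where an index $i$ asked in stage $j$ receives the answer "yes" with probability
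$$p_i=\frac12\prod_{l\le j,\ i\text{ fails test }l}\theta_l .$$
This procedure depends on $S$ only through $S'$. Let $e^{-\ell(S,\omega)}$ be the probability that all its answers are true. On that event the set of positive answers is $U$.

We estimate $\ell(S,\omega_S+\omega')$ for fixed $S$. The run with true answers does not depend on $\omega'$. By (12), except with probability $\theta_l$, the index $i$ passes test $l$ if $|u_l(i)|\ge t/2$, and fails it if $|u_l(i)|\le t/4$.

Suppose that $i\in U$ is asked in a stage $j\ge l$ and that $|u_l(i)|<t/2$. Then $l\ge1$ and $v_i^{l-1}(S)\ge|h_{l-1}(i)|>t/2$. By (a), there are at most $|U|/\Lambda_{l-1}$ such indices. Hence
$$\mathbb E_{\omega'}\sum_{i\in U}\log\frac1{p_i}\le|U|\Big(\log2+\sum_{l\ge0}\theta_l\log\frac1{\theta_l}+\sum_{l\ge1}\frac{\log(1/\theta_l)}{\Lambda_{l-1}}\Big)\le c|U|.$$

An index $i\notin U$ asked in stage $j$ contributes $-\log(1-p_i)\le2p_i\le1$. Those with $|f(i)|\ge t/8$ contribute at most $n_*$ in total.

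For each of the others, let $l\le j$ be the largest integer with $|u_l(i)|\le t/4$. It exists because $u_0=f$, and $\mathbb E_{\omega'}[2p_i]\le2\theta_l$. If $l<j$, then $|u_{l+1}(i)|>t/4$, so $v_i^l(S)\ge|h_l(i)|>t/8$. A given $l$ therefore occurs at most $n_l$ times with $l<j$, and by (b) at most $n_l$ times with $l=j$. Since $|U|\le n_*$, we obtain
$$\mathbb E_{\omega'}\,\ell(S,\omega_S+\omega')\le c\,n_*+4\sum_l\theta_ln_l.\tag{15}$$

*Step 4: Counting.* Fix $\omega$. The pair $(S',U)$ determines $S$, so the sum of $e^{-\ell(S,\omega)}$ over all $S$ with a given $S'$ is at most one. Since $\binom N{m+k}\le\pi_0^k\binom Nm$,
$$\mathbb E_S\big[\mathbf 1_{U\ne\emptyset}\,(2\pi_0)^{-|U|}e^{-\ell(S,\omega)}\big]\le\sum_{k\ge1}2^{-k}=1 .$$
Average over $\omega$ with the law of $\omega'$, keep only the arrays with $\omega\ge\omega_S$ entrywise, and use (13). We get $\mathbb E[\mathbf 1_{U\ne\emptyset}\,e^Z]\le1$, where
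$$Z=|U|\log\frac1{2\pi_0}-\kappa_t-\ell(S,\omega_S+\omega').$$
Now $Z\le\log\Lambda_0+e^Z/\Lambda_0$, and $U\neq\emptyset$ implies $|f|\ge t$. Together with (15) this gives
$$\log\frac1{2\pi_0}\ \mathbb E|U|\le\mathbb E\Big[\kappa_t+c\,n_*+4\sum_l\theta_ln_l\Big]+\mathbb P[|f|\ge t]\log\Lambda_0+\frac1{\Lambda_0}.$$

*Step 5: Summation over the levels.* Multiply the last inequality by $t^2$ and sum over $t\le\sqrt{\Lambda_0Y}$. Summing geometric series, and using (10) and (11), we find
$$\sum_tt^2|U|\ge\frac14\sum_{i\notin S}f(i)^2,\qquad\sum_tt^2n_*\le c\|f\|_N^2,$$
$$\sum_tt^2n_l\le c\big(\Lambda_l^3Y+\Lambda_l\|f\|_N^2\big),\qquad\sum_tt^2\kappa_t\le c\sum_j|u_j|_j^2\log\Lambda_j.$$
By (10) we also have $|u_j|_j^2\le|u_j|^2+2\Lambda_j^{-2}(\|f\|_N^2+\Lambda_jY)$. The last two terms of the inequality contribute at most $c\,(\mathbb E|u_0|^2\log\Lambda_0+Y)$. Altogether, for an absolute constant $c_1\geq 1$,
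$$\log\frac1{2\pi_0}\ \mathbb E\sum_{i\notin S}f(i)^2\le c_1\,\mathbb E\Big[\|f\|_N^2+Y+\sum_j|u_j|^2\log\Lambda_j\Big].$$
Choose $\pi_0$ so that $\log\frac1{2\pi_0}=2c_1$. The part of $\|f\|_N^2$ coming from $i\notin S$ is then absorbed by the left side, and the claim follows. □

**4.2.** We now apply Proposition 1 to the estimator (1). It is convenient to rescale, putting
$$C=mT_{\mathbf x},\qquad b=mg_{\mathbf z},\qquad g(s)=\frac{G(s/m)}m .$$
Then $f_{\mathbf z}=g(C)b$, and (4) reads $|g(s)|\le\alpha/(1+s)$. If $\mathbf y$ is the vector of outputs, the singular value decomposition gives, for every function $W\ge0$,
$$\langle b,W(C)b\rangle\le|\mathbf y|^2\sup_{0\le s\le m}sW(s).\tag{16}$$
Let $\delta_j=\exp(-2^j)$, and let $J\ge0$ be the least integer with $\delta_J\le1/m$.

**Proposition 2.** *Let $g$ and $\gamma_0,\dots,\gamma_{J-1}$ be measurable functions on $[0,\infty)$ bounded in modulus by $\alpha/(1+s)$. Assume that $\gamma_j$ has Lipschitz constant at most $\alpha/\delta_{j+1}$, and put*
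$$W(s)=(1+s)g(s)^2+\sum_{j<J}2^j\big(g(s)-\gamma_j(s)\big)^2.$$
*There is an absolute constant $c$ such that, for all $K$, $\rho$ and $L\ge2$,*
$$\mathbb E\|g(C)b\|_\rho^2\le c\Big(\alpha^2e^{-L}\,\mathbb Ey^2+\frac Lm\,\mathbb E\langle b,W(C)b\rangle\Big).$$

*Proof.* If $m<1/\pi_0$, use $\|f\|_\rho\le|f|$. Otherwise draw $N=m+\lfloor\pi_0m\rfloor$ examples, and take as training set a uniform subset $S$ of size $m$. We condition on the $N$ examples. Put $\phi_i=K_{x_i}$, let $\mathbf y\in\mathbb R^N$ be the outputs, and set
$$E_j=\exp(L2^j),\qquad\Lambda_j=E_j^{150},\qquad Y=\alpha^2e^{-L}|\mathbf y|^2.$$

For $j=J$ take $h_J=f=g(C)b$ and the constant map $v_i^J=\alpha|\mathbf y|$. By (16), $|f|\le\alpha|\mathbf y|$. Since $E_J\ge m$, the hypotheses of Proposition 1 concerning $f$, $v^J$ and $\Lambda_J$ hold. From now on fix $j<J$ and write $E=E_j$.

*Step 1: Approximation by resolvents.* Extend $\gamma_j$ by $\gamma_j(0)$ on $[-1,0]$. Let $I=[-1,E^2]$ and $z=\xi+\mathrm iE^{-6}$ for $\xi\in I$, and put
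$$\tilde\gamma(s)=\frac1\pi\int_I\gamma_j(\xi)\,\mathrm{Im}\frac1{s-z}\,d\xi .$$
This is a Poisson integral, whose kernel has mass at most $E^{-3}$ outside $|\xi-s|\le E^{-3}$.

For $s\le E^2-1$, the Lipschitz bound gives $|\tilde\gamma-\gamma_j|\le c\alpha E^{-2}$. For $E^2-1\le s\le2E^2$, both functions are bounded by $c\alpha E^{-2}$. For larger $s$, both are bounded by $c\alpha/s$. By (16),
$$|\tilde\gamma(C)b-\gamma_j(C)b|^2\le c\alpha^2E^{-2}|\mathbf y|^2 .$$
Below we repeatedly use the bound $(1+s+|z|)/|s-z|\le E^9$, valid for $s\ge0$.

*Step 2: Construction of $h_j$ and $v^j$.* For $\epsilon\in[0,1)$ and any set $R$, give weight $w_i=1$ to the indices in $R$ and weight $w_i=\epsilon$ to the others. Extending inner products complex linearly, define
$$C_R^\epsilon=\sum_iw_i\,\phi_i\otimes\phi_i,\qquad\psi_R^\epsilon=(C_R^\epsilon-z)^{-1}\sum_iw_iy_i\phi_i,\qquad r_i^\epsilon(R)=y_i-\psi_R^\epsilon(i).$$
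For $R\supset S$ the resolvent identity gives
$$\psi_R^\epsilon-\psi_S^\epsilon=(1-\epsilon)(C_S^\epsilon-z)^{-1}\sum_{i\in R\setminus S}r_i^\epsilon(R)\,\phi_i .$$

Take $\epsilon=E^{-60}$. Since $\epsilon\Gamma\le C_S^\epsilon$, the matrix with entries $\langle\phi_i,(C_S^\epsilon-z)^{-1}\phi_k\rangle$ has norm at most $E^9/\epsilon=E^{69}$. Hence
$$|r^\epsilon(R)-r^\epsilon(S)|^2\le E^{138}\sum_{i\in R\setminus S}|r_i^\epsilon(R)|^2,\qquad|r^\epsilon(S)|\le2E^{69}|\mathbf y|.$$
Define
$$h_j=\frac1\pi\int_I\gamma_j(\xi)\,\mathrm{Im}\,\psi_S^\epsilon\,d\xi,\qquad v_i^j(R)^2=\alpha^2E^2\int_I|r_i^\epsilon(R)|^2\,d\xi .$$
The two bounds on $r^\epsilon$ give (9) and the second part of (10). The first part of (10) follows from the Cauchy–Schwarz inequality, because $\mathrm{Im}\,\psi_S^\epsilon(i)=-\mathrm{Im}\,r_i^\epsilon(S)$.

*Step 3: The effect of $\epsilon$.* For $i\notin S$, the resolvent identity with $\epsilon=0$ gives $|r_i^0(S)|\le E^9|r_i^0(S\cup\{i\})|$.

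For any $R$, the vector $(r_i^0(R))_{i\in R}$ is obtained from $(y_i)_{i\in R}$ by applying the function $-z/(s-z)$ of the Gram matrix. Its norm is therefore at most $E^9|\mathbf y|$. If $i$ is uniform outside $S$, then $R=S\cup\{i\}$ is uniform and $i$ is uniform in $R$. Since $N-m\le m+1$,
$$\mathbb E_S\sum_{i\notin S}|r_i^0(S)|^2\le E^{36}|\mathbf y|^2 .$$

Next,
$$\psi_S^\epsilon-\psi_S^0=\epsilon\,(C_S^\epsilon-z)^{-1}\sum_{i\notin S}r_i^0(S)\phi_i .$$
Using $\epsilon\Gamma\le C_S^\epsilon$ again, we get $\mathbb E_S|\psi_S^\epsilon-\psi_S^0|^2\le\epsilon E^{54}|\mathbf y|^2$. Integrating over $I$ and adding the error of Step 1,
$$\mathbb E_S|h_j-\gamma_j(C)b|^2\le c\alpha^2E_j^{-2}|\mathbf y|^2 .$$

*Step 4: Conclusion.* We have $\log\Lambda_j=150L2^j$ and $\sum_jL2^jE_j^{-2}\le ce^{-L}$. Also $\sum_{i\in S}f(i)^2=\langle b,Cg(C)^2b\rangle$. Proposition 1 now gives
$$\mathbb E_S\|f\|_N^2\le c\big(Y+L\,\mathbb E_S\langle b,W(C)b\rangle\big).$$
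Take the expectation over the examples. The left side is then at least $(N-m)\,\mathbb E\|f_{\mathbf z}\|_\rho^2$, while $\mathbb E|\mathbf y|^2=N\,\mathbb Ey^2$ and $N-m\ge\pi_0m/2$. □

**4.3.** It remains to choose the functions $\gamma_j$. From here on $c$ may depend on $\alpha$, and Proposition 2 is applied with a constant multiple of $\alpha$.

*Proof of Theorem 1, i).* Take
$$\gamma_j(s)=2^{-j}\int_{\delta_{j+1}}^{\delta_j}g(s+h)\frac{dh}h .$$
The averaging kernel has mass one and total variation at most $2/\delta_{j+1}$, which gives the required Lipschitz bound. Since $\delta_J\ge m^{-2}$, Jensen's inequality yields
$$sW(s)\le\frac{\alpha^2s}{1+s}+D_m(G,s/m).$$
Apply Proposition 2 with $L=2$, and then (16). □

*Proof of Theorem 1, ii).* Write $\Omega=\Omega_m(G)$ and $\bar F(s)=sg(s)$. For every filter satisfying (4), all $\delta\in[1/m,1)$, and all $0\le s_0<s\le m$ with $s-s_0\le2\delta$, we have
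$$s\,(g(s)-g(s_0))^2\log(1/\delta)\le c\,(1+\Omega).\tag{17}$$
For $s\le2\sqrt\delta$ this follows from $|g|\le\alpha$. Otherwise the logarithm in (2) is at least $\frac12\log(1/\delta)$, and (17) follows from the identity
$$g(s)-g(s_0)=\frac{\bar F(s)-\bar F(s_0)}s-g(s_0)\frac{s-s_0}s.\tag{18}$$

Let $\mathcal Z\subset[0,m]$ consist of $0$, $m$ and the rescaled cut points, so that $|\mathcal Z|\le Q+1$. For $j<J$ choose a maximal $\delta_j$-separated subset of $\mathcal Z$, and enlarge it to a maximal $\delta_j$-separated set of *nodes* in $[0,m]$.

Let $\gamma_j$ interpolate $g$ linearly between the nodes and be constant beyond the extreme ones. For $s>m$ put $\gamma_j(s)=\gamma_j(m)m/s$. Then $|\gamma_j(s)|\le c/(1+s)$ and $|\gamma_j'(s)|\le c/((1+s)\delta_j)$.

Fix $s\in[0,m]$. We split the terms $a_j=2^js\,(g(s)-\gamma_j(s))^2$ into three groups.

*First group: $\delta_j^2<|s-\zeta|<4\sqrt{\delta_j}$ for some $\zeta\in\mathcal Z$.* Each $\zeta$ accounts for at most four values of $j$. By (17), each such term is at most $c(1+\Omega)$.

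*Second group: $\mathrm{dist}(s,\mathcal Z)\ge4\sqrt{\delta_j}$.* The function $\bar F$ takes values in $[0,\alpha]$ and is convex or concave between cut points. So its slope is at most $\alpha/\sqrt{\delta_j}$ within distance $2\delta_j$ of $s$. By (18), $a_j\le c\,2^j\sqrt{\delta_j}$, which is summable.

*Third group: the remaining $j$.* Some point of $\mathcal Z$ lies within $\delta_j^2$ of $s$, so some node $\zeta\in\mathcal Z$ lies within $2\delta_j$ of $s$. As $j$ is not in the first group, $|s-\zeta|\le\delta_j^2$. Therefore
$$a_j\le2^{j+1}s\,(g(s)-g(\zeta))^2+c\,2^j\delta_j^2 .$$
The second terms are summable. For a given $\zeta$, the sum of the first terms is at most twice the last of them, which is at most $c(1+\Omega)$ by (17).

Thus $sW(s)\le cQ(1+\Omega)$, and Proposition 2 with (16) completes the proof. □

## 5. Proof of the lower bound in Theorem 1

A *block* is a finite set of points, each with a mass, an output in $\{0,1\}$ and a feature vector $\phi(x)$. The features lie in the unit ball of a Euclidean space and are linearly independent.

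We build distributions from countably many blocks placed in orthogonal spaces, with kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$. Any remaining mass is put on a one-point block. Then $\mathcal H$ contains all finitely supported functions, so it is dense in $\mathcal L^2(X,\rho_X)$. Since $T_{\mathbf x}$ is block diagonal, the values of $f_{\mathbf z}$ on a block depend only on the examples that fall in it.

**Proposition 3.** *For $p\in(0,\frac14]$ and $\alpha\ge1$ there is a constant $\Omega_0(p,\alpha)$ with the following property. If $G$ is monotone, satisfies (4), and $\Omega_m(G)\ge\Omega_0$, then there is a block of mass at most $3p$ such that every distribution built with it satisfies*
$$\mathbb P\big[\,\|f_{\mathbf z}\|_\rho^2\ge p\,\Omega_m(G)/640\,\big]\ge\tfrac16 .$$

*Proof.* Choose $\sigma_0<\sigma$ attaining at least half the supremum in (2). Let $s=m\sigma$ and $\Delta=F(\sigma)-F(\sigma_0)$, and denote the logarithm in (2) by $20\mu$. Then
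$$\frac{20\mu\Delta^2}s\ge\frac{\Omega_m(G)}2,\qquad m\ge e^{20\mu},\qquad\sigma_0\ge\sigma(1-e^{-20\mu}).$$
We have $\Delta\le\alpha s/(1+s)$. So a large $\Omega_0$ makes $\mu$ as large as we wish, and ensures $s\le20\mu$ and $\Delta\ge s/(20\mu)$. All the estimates below hold for $\mu$ large in terms of $p$ and $\alpha$.

*Step 1: The block.* Put $d=\lfloor e^\mu/2\rfloor$ and $\delta=e^{-5\mu}$. Let $e_0,\dots,e_d$ be orthonormal, let $\mathbf e=e_1+\dots+e_d$, and set
$$\Sigma=\sigma\big(\mathrm{Id}+\delta(e_0\otimes\mathbf e+\mathbf e\otimes e_0)\big).$$
There are $d+1$ *frequent* points. They have masses $p_0=p$ and $p_1=\dots=p_d=p/d$, and features $p_k^{-1/2}\Sigma^{1/2}e_k$. There are also $d$ *rare* points, with masses $\mu/m$ and features $e_1,\dots,e_d$. The output is $1$ at the frequent point $0$, and $0$ elsewhere. The features have norm at most one and the total mass is at most $3p$.

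To make the features independent, replace each $\phi$ by $\sqrt{1-\tau^2}\,\phi+\tau e_\phi$, where the $e_\phi$ are new orthonormal vectors. This changes $T_{\mathbf x}$, $g_{\mathbf z}$ and each feature by $O(\tau)$. We take $\tau$ so small that these changes are absorbed in the error terms below.

*Step 2: A likely event.* Let $n_k$ be the number of occurrences of the rare point $k$, and let $V=\#\{k:n_k=0\}$. As $\mu\to\infty$ we have $\mathbb EV\to\frac12$, while $\mathbb EV(V-1)\le(\mathbb EV)^2$. So
$$\mathbb P[V=1]\ge\mathbb EV-\mathbb EV(V-1)\ge\tfrac15 .$$
By Chebyshev's inequality, the empirical frequencies $\hat p_k$ of the frequent points all satisfy $|\hat p_k/p_k-1|\le\delta e^{-\mu}$, except with probability at most $ce^{14\mu}/(mp)$.

With probability at least $\frac16$ both events occur. Assume this, and let $*$ denote the index of the missed rare point. On the block,
$$\|T_{\mathbf x}-T^0\|\le c\,\sigma\delta e^{-\mu},\qquad T^0=\Sigma+\sum_{k\ge1}\frac{n_k}m\,e_k\otimes e_k,$$
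and $|g_{\mathbf z}-\sqrt{p\sigma}\,e_0|\le c\sqrt{p\sigma}\,e^{-\mu}$.

*Step 3: Resonance.* Put
$$w=\sum_{k\ge1,\ k\ne*}\frac{\delta s}{n_k}\,e_k,\qquad v_\pm=\frac{e_0-w\pm e_*}{\sqrt2}.$$
Both $|w|$ and $\langle\mathbf e,w\rangle$ are at most $\delta sd\le e^{-\mu}$. A direct computation gives
$$\big(T^0-\sigma(1\pm\delta)\big)v_\pm=\frac{\sigma\delta}{\sqrt2}\big(\pm w-\langle\mathbf e,w\rangle e_0\big).$$
Hence the spectral measure of $T_{\mathbf x}$ at $v_\pm$ has mass at most $ce^{-2\mu}$ outside the interval with center $\sigma(1\pm\delta)$ and radius $\sigma\delta/2$.

The upper interval lies above $\sigma$, and the lower one lies below $\sigma_0$. We have $|G|\le\alpha m$ everywhere, and $|G-F/\sigma|\le2\alpha m\delta$ on both intervals. By monotonicity of $F$,
$$\langle e_*,G(T_{\mathbf x})(e_0-w)\rangle=\tfrac12\langle v_+,G(T_{\mathbf x})v_+\rangle-\tfrac12\langle v_-,G(T_{\mathbf x})v_-\rangle\ge\frac\Delta{2\sigma}-cme^{-\mu}.$$
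So the value of $f_{\mathbf z}$ at the missed point is at least
$$\sqrt{p/\sigma}\,\big(\Delta/2-cse^{-\mu}\big)\ge\sqrt{p/\sigma}\,\Delta/4 .$$
That point has mass $\mu/m$. Therefore $\|f_{\mathbf z}\|_\rho^2\ge p\mu\Delta^2/(16s)\ge p\,\Omega_m(G)/640$. □

Part iii) of Theorem 1 follows by taking $p=\frac14$.

## 6. Proofs of Theorems 2 and 3

**6.1.** We first show that stability implies consistency.

**Proposition 4.** *A regularization method satisfying (6) and $\sup_m\mathcal S_m(G_m)<\infty$ is universally consistent.*

*Proof.* By (5) and (6), condition (4) holds with $\alpha$ independent of $m$. If $f_{\mathcal H}=f_\rho$, we can write
$$y=f_0(x)+\xi+\zeta,$$
where $f_0\in\mathcal H$, the variable $\xi$ is bounded with $\mathbb E[\xi|x]=0$, and $\mathbb E\zeta^2$ is arbitrarily small. In particular $\|f_0-f_\rho\|_\rho^2\le\mathbb E\zeta^2$. The estimator is linear in the outputs, and the mean square contribution of $\zeta$ is at most $\mathcal S_m(G_m)\mathbb E\zeta^2$. It remains to treat the other two terms.

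The outputs $f_0(x_i)$ produce the estimator $F_m(T_{\mathbf x})f_0$. Using $\|u\|_\rho^2\le\langle u,T_{\mathbf x}u\rangle+\|T-T_{\mathbf x}\|\,|u|^2$, the bound $\mathbb E\|T-T_{\mathbf x}\|\le m^{-1/2}$, and (5), we get
$$\mathbb E\|F_m(T_{\mathbf x})f_0-f_0\|_\rho^2\le\big(B^2\lambda_m^{2r}+(1+A)^2m^{-1/2}\big)|f_0|^2\to0 .$$

For the outputs $\xi_i$, condition on the inputs. With $x$ an independent input, the mean square of the estimator is at most
$$\|\xi\|_\infty^2\,\mathbb E\langle K_x,Cg(C)^2K_x\rangle\le\alpha^2\|\xi\|_\infty^2\,\mathbb E|(C+1)^{-1/2}K_x|^2 .$$
For all $\phi,u\in\mathcal H$ we have $|(C+1)^{-1/2}\phi|\le|\phi-T_{\mathbf x}u|+|u|/\sqrt m$. Hence
$$|(C+1)^{-1/2}\phi|\to0\quad\text{in probability, for every }\phi\in\overline{\mathrm{Im}\,T}.\tag{19}$$
Almost surely $K_x\in\overline{\mathrm{Im}\,T}$, so dominated convergence completes the proof. □

**6.2.** We can now prove the two theorems.

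*Proof of Theorem 3. Step 1: Sufficiency.* This follows from Theorem 1, i) and Proposition 4.

*Step 2: The case $f_{\mathcal H}\ne f_\rho$.* Assume (8). By linearity and Step 1, it suffices to show that the outputs $\xi=y-f_{\mathcal H}(x)$ give an estimator tending to zero in mean square. Here $b=\sum_i\xi_iK_{x_i}$ is a sum of centered i.i.d. vectors.

Let $P$ project on finitely many eigenvectors of $T$ with nonzero eigenvalues. The quantity
$$\frac1m\,\mathbb E|b-Pb|^2=\mathbb E\,\xi^2|K_x-PK_x|^2$$
can be made arbitrarily small. By the central limit theorem and the constancy of their mean, the variables $|Pb|^2/m$ are uniformly integrable. By (19), the variables $\|(C+1)^{-1/2}P\|\le1$ tend to zero in probability. Consequently
$$\mathbb E\langle b,(C+1)^{-1}b\rangle=o(m).$$

Take $W$ as in the proof of Theorem 1, i). By (8), for every $\epsilon>0$ there is $c_\epsilon$, independent of $m$, with $W(s)\le\epsilon/s+c_\epsilon/(1+s)$ on $(0,m]$. With (16), this gives $\mathbb E\langle b,W(C)b\rangle=o(m)$. Now let $m\to\infty$ and then $L\to\infty$ in Proposition 2.

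*Step 3: Necessity of $\lambda_m\to0$.* Suppose $\lambda_m\ge\lambda>0$ along a subsequence. Take a one-point space with $y=1$ and $K=\sigma$, where $0<\sigma\le1\wedge\lambda/(2A)$. Then $f_{\mathbf z}=F_m(\sigma)\le\frac12$ along that subsequence, while $f_\rho=1$.

*Step 4: Necessity of $\liminf m\lambda_m>0$.* Suppose $m\lambda_m\to0$ along a subsequence. Choose $R\ge1$ with $BR^{-r}\le\frac12$, and put $\sigma=2R\lambda_m$.

Given $p$, consider the following block of two points, where $e,e'$ are orthonormal. The first point has mass $p$, output $1$ and feature $\sqrt{\sigma/p}\,e$. The second has mass $1/m$, output $0$ and feature $(e+e')/\sqrt2$.

For large $m$ in the subsequence, with probability at least $\frac16$ the second point is missed and the first has frequency $\hat p\ge p/2$. On the block the estimator is then $F_m(\sigma\hat p/p)\sqrt{p/\sigma}\,e$, and $F_m(\sigma\hat p/p)\ge\frac12$ by (5). Evaluating at the second point,
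$$\|f_{\mathbf z}\|_\rho^2\ge\frac p{16Rm\lambda_m}.$$

For $k=1,2,\dots$ take $p=10^{-k}$, and choose increasing sample sizes $m_k$ for which the right side exceeds $k$. Build one distribution from all these blocks. At sample size $m_k$ we have $\|f_{\mathbf z}\|_\rho^2\ge k$ with probability at least $\frac16$, whereas $\|f_\rho\|_\rho\le1$. So the method is not weakly universally consistent. □

*Proof of Theorem 2.* Clearly i) implies ii). Condition iii) implies i) by Theorem 1, ii) and Proposition 4.

Assume ii), with monotone filters. Theorem 3 gives (6), so (4) holds with $\alpha$ independent of $m$. Suppose that (7) fails. For $k=1,2,\dots$ take $p=10^{-k}$, and choose increasing sample sizes $m_k$ with
$$\Omega_{m_k}(G_{m_k})\ge\Omega_0(p,\alpha)\vee\frac{640k}p .$$
Build one distribution from the corresponding blocks of Proposition 3. Its outputs lie in $\{0,1\}$ and its hypothesis space is dense. Yet at sample size $m_k$ we have $\|f_{\mathbf z}\|_\rho^2\ge k$ with probability at least $\frac16$, which contradicts ii). □

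## References

[1] F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity*, 23, 2007.

[2] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26, 1997.

[3] G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 18, 2018.

[4] A. Caponnetto and Y. Yao. Adaptation for regularization operators in learning theory. Technical Report MIT-CSAIL-TR-2006-063, CBCL-265, 2006.

[5] P. S. Dhillon, D. P. Foster, S. M. Kakade, and L. H. Ungar. A risk comparison of ordinary least squares vs ridge regression. *J. Mach. Learn. Res.*, 14, 2013.

[6] L. H. Dicker, D. P. Foster, and D. Hsu. Kernel ridge vs. principal component regression: minimax bounds and the qualification of regularization operators. *Electron. J. Stat.*, 11, 2017.

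[7] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[8] E. Farhi and S. Gutmann. Analog analogue of a digital quantum computation. *Phys. Rev. A*, 57, 1998.

[9] J. Lin, A. Rudi, L. Rosasco, and V. Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. *Appl. Comput. Harmon. Anal.*, 48, 2020.

[10] D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

[11] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[12] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

[13] J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.*, 199, 2024.

[14] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 164, 1999.

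[15] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5, 1977.

[16] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15, 2003.
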